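# A doubly exponential threshold for dynamic community detection under pairwise edge independence

Claude

*Autonomous unpublished manuscript*

**Abstract:** Models for dependent network connectivity often specify only the means and pairwise correlations of the edges. We ask how many networks are needed to recover communities when nothing more is assumed. We observe $T$ networks on $n$ nodes whose edges, given the past, have block-model means and are pairwise independent. For a fixed number of communities of comparable size and nonsingular block probabilities, a nested spectral algorithm succeeds once the signal-to-noise ratio of one network exceeds a constant times $n^{1/(2^T-1)}$. For two communities with a fixed ratio of edge probabilities and degree at least of order one, this is optimal up to constants, uniformly in $T$. At large constant degree, $\log_2\log n+O(1)$ networks are therefore necessary and sufficient. That lower bound uses higher-order dependence across time. A second construction, with $2^{T+1}$ communities and time-varying block probabilities, shows that the exponent is also optimal for independent networks. For two balanced communities with known edge probabilities, $O(\log\log n)$ networks suffice at any fixed margin above the Kesten–Stigum threshold of the fully independent model. The first upper bound extends to weak within-community correlation and, for well-conditioned block probabilities, to exact identification of a change-point that splits a community.

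**Key words and phrases:** Change-point detection, Community detection, Dynamic network, Kesten–Stigum threshold, Pairwise independence.

## 1. Introduction

The limits of community detection are well understood when edges are independent given the memberships. In the sparse two-community stochastic block model (SBM), an estimator can beat random guessing exactly above the Kesten–Stigum threshold (Massoulié, 2014; Mossel et al., 2015, 2018). Several networks with the same parameters can be added together, so that essentially only their total signal matters.

In social and brain networks, edge independence is hard to defend. Bhattacharyya and Chatterjee (2020) allow dependence between layers, and Shi et al. (2026) describe dependent edges and layers by a probit model. Yuan and Qu (2021) avoid specifying a joint distribution. They keep only the edge means and pairwise correlations, through a truncated Bahadur representation. Li, Yuan, Zhang and Qu extend this approach to dynamic networks with a change-point. Their consistency theory, however, restricts the third- and fourth-order correlations, assumes $T\log n/n\to\infty$, and concerns the global maximizer of a combinatorial criterion.

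This leaves a basic question about the approach. Do the first two moments suffice, and how many networks are needed to make up for the unspecified higher moments?

The question is already difficult when all pairwise correlations vanish. Alon and Nussboim (2008) show that a graph with pairwise independent edges can consist of two random cliques, so noise alone can look like a perfect community structure. They recover the spectral behavior of independent graphs from independence of order $\log n$. With independent replicates and only second moments, the closest general result we know is the robust matrix mean estimator of Minsker (2018). For edge probabilities of order $p$, its error bound is at best of order $(np\log n/T)^{1/2}$ in operator norm. At constant degree this calls for order $\log n$ networks.

We show that exponentially fewer networks are needed, and that no further reduction is possible. Consider two communities with a fixed ratio of edge probabilities, and edges that are pairwise independent given the past. The critical degree is of order
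$$n,\quad n^{1/3},\quad n^{1/7},\quad n^{1/15},\ \ldots$$
for $T=1,2,3,4,\ldots$ networks, until it reaches a constant at $T=\log_2\log n+O(1)$. The upper bound is attained in polynomial time for any fixed number of communities. With more communities and time-varying block probabilities, the same exponents are optimal for mutually independent networks. A constant multiple of $\log\log n$ networks also restores the exact Kesten–Stigum constant for two balanced communities with known parameters.

Our target is a small fraction of misclassified nodes, whereas Li et al. aim at exact memberships. They also allow constant within-community correlation, which our bound covers only when the realized block densities are nonsingular.

Several ingredients have precedents. Distilled sensing uses fresh data to discard coordinates (Haupt et al., 2011), and Lai et al. (2016) recurse on leading principal components. Huang et al. (2018) reduce noise by projecting a fresh batch onto an estimated subspace. Component sizes that square in each round appear in parallel connectivity algorithms (Assadi et al., 2019). Our products over distinct times are modeled on self-avoiding walk statistics (Massoulié, 2014; Hopkins and Steurer, 2017).

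Section 2 describes the estimators, Section 3 states the results, and Section 4 discusses what remains open. All proofs are in Section 5.

## 2. Methodology

### 2.1 Formulation

Let $Y^1,\ldots,Y^T$ be symmetric binary $n\times n$ matrices with zero diagonal, adapted to a filtration $(\mathcal F_t)$. The memberships are $z\in\{1,\ldots,K\}^n$, with assignment matrix $Z$. The block probabilities at time $t$ form a deterministic symmetric $K\times K$ matrix $\pi^t$. We write $\widehat\pi^t_{ql}$ for the average of $Y^t$ over the node pairs in block $\{q,l\}$.

The loss $\operatorname{err}(\widehat z,z)$ is the fraction of misclassified nodes, minimized over relabelings. The operator norm is $\|\cdot\|$, the smallest singular value is $\sigma_{\min}$, and all projections are orthogonal.

In the *two-community model*, $z\in\{\pm1\}^n$, and the edge probability is $p$ within communities and $q<p$ between them. In the *change-point model*, the memberships are $z^1$ for $t\le\tau^\star$ and $z^2$ afterwards.

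### 2.2 Community detection and change-point identification

Our algorithm uses each network to shrink the space in which the next one is examined.

**Algorithm 1** (Nested projection)

*Input:* symmetric matrices $X_1,\ldots,X_J$, a projection $P_0$ of rank $r_0$, and a target rank $k\le r_0$.

1. Set $b=r_0^{1/(2^J-1)}$, $R_j=2^{-j}r_0b^{1-2^j}$ and $r_j=\min\{r_0,\,k+\lfloor R_j\rfloor\}$.
2. For $j=1,\ldots,J$, regard $P_{j-1}X_jP_{j-1}$ as an operator on the range of $P_{j-1}$. Let $P_j$ project onto its $r_j$ eigenvectors with the largest absolute eigenvalues.

*Output:* the projection $P_J$, which has rank $k$.

The schedule has a simple explanation. Uncorrelated noise of unit variance, compressed to a previously chosen $r$-dimensional space, has expected squared Frobenius norm $O(r^2)$. It can therefore have only about $r^2/\lambda^2$ eigenvalues as large as a signal eigenvalue $\lambda$. The map $r\mapsto r^2/\lambda^2$ squares the ratio $r/\lambda^2$ at each step.

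Put $J_n=\lceil\log_2(1+\log_2n)\rceil$. To estimate $z$, run Algorithm 1 with $J=\min(T,J_n)$, $X_j=Y^j$, $P_0=I$ and $k=K$, and call the output $\widehat P$. Let $\widehat z$ be any $K$-means clustering of the rows of $\widehat P$ whose cost is within a factor $16$ of the optimum. For fixed $K$ this takes polynomial time, since choosing the best $K$ rows as centers already gives a factor $2$. The only model parameter used is $K$.

In the change-point model, choose $J\le J_n$ with $J<\tau^\star\le T-J$. Compute $(\widehat P,\widehat z^1)$ from the first $J$ networks and $\widehat z^2$ from the last $J$. Then set
$$\widehat\tau=\operatorname*{argmax}_{J<t\le T-J}\|\widehat P(Y^{t+1}-Y^t)\widehat P\|. \tag{2.1}$$

## 3. Theoretical properties

**Assumption 1** (Two moments). Given $\mathcal F_{t-1}$, the edge $Y^t_{ij}$ has mean $\pi^t_{z_iz_j}$. Any two distinct edges inside community $q$ have conditional correlation $\rho^t_q\in[0,\rho]$, and all other pairs of distinct edges are conditionally uncorrelated.

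This is the homogeneous correlation structure of Li et al., with no condition on higher moments. Independent networks are a special case. For $\rho=0$, it says that the edges are pairwise independent given the past.

**Assumption 2** (Community sizes). Every community has at least $\gamma n\ge2$ nodes.

**Assumption 3** (Signal). The entries of each $\pi^t$ are at most $p$, and $\sigma_{\min}(\pi^t)\ge\mu>0$.

The signal-to-noise ratio of one network is $s=n\mu^2/p$. In the two-community model with $q/p$ fixed, it is proportional to the expected degree.

**Theorem 3.1.** Under Assumptions 1 to 3, for every $\varepsilon\in(0,1)$,
$$P\{\operatorname{err}(\widehat z,z)>\varepsilon\}\le\frac Cs\Big(n^{1/(2^T-1)}+\frac1\varepsilon\Big)+\frac{CJ\rho n}{s}, \tag{3.1}$$
where $C$ depends only on $\gamma$. The last term may be replaced by $P\{\min_{t\le J}\sigma_{\min}(\widehat\pi^t)<\mu/2\}$. In that form the bound holds for any $\mu>0$, without the condition $\sigma_{\min}(\pi^t)\ge\mu$.

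The second form allows strong correlation and uninformative means, provided that the realized block densities separate the communities. We next show that the power of $n$ in (3.1) is correct.

**Theorem 3.2.** Consider the two-community model with any $n$, $T$ and $0\le q<p\le1$, and put $d=\max(1,np)$. There are laws $P_z$ satisfying Assumption 1 with $\rho=0$ such that, for $z$ uniform on $\{\pm1\}^n$, every estimator $\widetilde z\in\{\pm1\}^n$ satisfies
$$E\Big(\frac{\widetilde z^\top z}{n}\Big)^2\le\frac{(16d)^{2^T-1}}{n}.$$

**Corollary 3.1.** Consider the two-community model with $\rho=0$, $d=np\ge1$ and communities of size at least $n/3$. Fix $q/p<1$ and $\varepsilon\in(0,1/4)$. There are $c,C>0$ such that the following hold for all large $n$ and all $T$.

(a) If $d\ge Cn^{1/(2^T-1)}$, then $P\{\operatorname{err}(\widehat z,z)>\varepsilon\}\le\varepsilon$ under every law satisfying Assumption 1.

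(b) If $d\le cn^{1/(2^T-1)}$, then every estimator has expected loss at least $1/2-\varepsilon$ for some $z$ and some such law.

For each constant $d\ge2C$, the least $T$ for which any estimator has the guarantee in (a) is $\log_2\log n+O(1)$.

The higher-order structure of the laws in Theorem 3.2 depends on the past. In general, the exponent cannot be improved by assuming that the networks are independent. To state this, index $K=2^{T+1}$ communities by $(a,\sigma)\in\{0,1\}^T\times\{\pm1\}$. Let $a^{(t)}$ be $a$ with its $t$th coordinate flipped, and set
$$\pi^t_{(a,\sigma),(a',\sigma')}=\tfrac12+\beta\,\mathbb I\{a'=a^{(t)},\ \sigma'=\sigma\}. \tag{3.2}$$
The eigenvalues of $\pi^t$ are $K/2+\beta$ and $\pm\beta$, so $s\asymp n\beta^2$. We reveal the coordinate $a$ of every node, and let each set $N_a$ of nodes with that coordinate have size $n_0=n/2^T$. Only the signs $\sigma_i$ are unknown.

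**Theorem 3.3.** Fix $\delta\in(0,1)$. Let $n\to\infty$ with $1\le T\le(1-\delta)\log_2\log n$ and $2^T$ dividing $n$, and let $n\beta^2=n^{(1-\delta)/(2^T-1)}$. For every $a$ and every estimator $\widetilde\sigma\in\{\pm1\}^{N_a}$, there are signs $\sigma$ and a law such that:

- the networks are independent and satisfy Assumption 1 with (3.2) and $\rho=0$;
- Assumption 2 holds with $\gamma=1/(2K)$;
- $E\big(n_0^{-1}\sum_{i\in N_a}\widetilde\sigma_i\sigma_i\big)^2\to0$.

For fixed $T$, Theorem 3.1 gives consistency in this same model when $1-\delta$ is replaced by $1+\delta$ in the definition of $\beta$, as long as $\beta\le1/2$.

With a constant multiple of $\log\log n$ networks, even the constant-factor loss in the threshold disappears. In the two-community model, put
$$\bar p=\frac{p+q}2,\qquad s_0=\frac{n(p-q)^2}{4\bar p(1-\bar p)}.$$

**Theorem 3.4.** (a) Fix $\Lambda>1$ and $\eta>0$. Consider the two-community model under Assumption 1, with $\rho=0$, $|\sum_iz_i|\le n^{2/3}$ and known $p,q$. There is $C=C(\Lambda,\eta)$ such that, if $n\ge C$, $T\ge C\log\log n$ and $Ts_0\ge\Lambda$, a unit vector $\widehat u$ computable in polynomial time satisfies
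$$E(\widehat u^\top z)^2/n\ge1-1/\Lambda-\eta.$$
For $\eta<1-1/\Lambda$, randomized rounding gives labels $\widetilde z$ with $E|\widetilde z^\top z|/n\ge c(\Lambda,\eta)>0$.

(b) Let $p=a_1/(nT)$ and $q=a_2/(nT)$, with fixed $a_1>a_2>0$ and $a_1+a_2>2$. Suppose $\lim Ts_0\le1$, all edges are independent, and $z$ is uniform. Then $E|\widetilde z^\top z|/n\to0$ for every estimator.

Part (b) is a consequence of Mossel et al. (2015). It shows that the threshold $Ts_0=1$ in (a) is exact. Finally, we return to the change-point model, where Assumption 1 refers to the memberships in force at time $t$.

**Theorem 3.5.** Suppose Assumptions 1 to 3 hold in the change-point model, with $\pi^t=\pi$. Suppose that some community of $z^1$ has at most a fraction $1-\Delta$ of its nodes in any one community of $z^2$, where $\Delta>0$. Then, for $\varepsilon\in(0,1)$,
$$P\Big\{\widehat\tau\ne\tau^\star\ \text{ or }\max_{i=1,2}\operatorname{err}(\widehat z^i,z^i)>\varepsilon\Big\}\le\frac Cs\Big(n^{1/(2^J-1)}+\frac1\varepsilon+\frac Tn+T\rho n\Big),$$
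where $C$ depends only on $\gamma$, $\Delta$ and an upper bound on $p/\mu$.

For example, let $\rho=0$ and $T\le n$, with these three quantities fixed. Two segments of length $J_n+1$ then give joint consistency, however slowly the degree grows.

## 4. Conclusion

Repeated observation can replace higher-order independence at a doubly exponential rate. Under pairwise independence given the past, the critical signal-to-noise ratio is $n^{1/(2^T-1)}$. For two balanced communities with known parameters, order $\log\log n$ networks restore the classical threshold.

We have not proved a matching lower bound for two communities with *independent and identically distributed* networks. Theorem 3.2 uses dependence over time, and Theorem 3.3 uses more communities and changing block probabilities. Whether fewer networks suffice in that smaller class remains open.

## 5. Supplementary Materials

### 5.1 Analysis of Algorithm 1

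**Lemma 1.** Let $U\in\mathbb R^{n\times k}$ be deterministic with orthonormal columns, and let $(\mathcal G_j)$ be a filtration. Let $P_0$ be $\mathcal G_0$-measurable, and let $X_j=UB_jU^\top+W_j$ with $B_j,W_j$ symmetric and $\mathcal G_j$-measurable. Suppose
$$E\{(x^\top W_jy)^2\mid\mathcal G_{j-1}\}\le\nu_j^2 \tag{5.1}$$
for all $\mathcal G_{j-1}$-measurable unit vectors $x,y$. For $\kappa,\lambda>0$, let $\mathcal E$ be the event that $U^\top P_0U\succeq\kappa I$ and $\min_j\sigma_{\min}(B_j)\ge\lambda$. Then, for $0<\varepsilon\le\kappa/2$,
$$P\{\mathcal E,\ \|(P_0-P_J)U\|_F^2>\varepsilon\}\le\frac{256k^2r_0}{\lambda^2\kappa^2}\Big(b+\frac1\varepsilon\Big)\sum_{j=1}^J2^{-j}\nu_j^2 .$$

*Proof.* Call step $j$ active if $r_j<r_{j-1}$. The other steps do nothing. At an active step we have $r_j-k+1\ge R_j$ and $R_{j-1}\ge1$, and hence $r_{j-1}\le2kR_{j-1}$. Since $R_{j-1}^2/R_j=4\cdot2^{-j}r_0b$,
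$$\frac{r_{j-1}^2}{r_j-k+1}\le16k^22^{-j}r_0b,\qquad kr_{j-1}\le4k^22^{-j}r_0. \tag{5.2}$$

Let $Q_j$ project onto the range of $P_{j-1}U$, and put $\theta=\lambda\kappa/4$. Summing (5.1) over orthonormal bases gives
$$E\|P_{j-1}W_jP_{j-1}\|_F^2\le\nu_j^2r_{j-1}^2,\qquad E\|P_{j-1}W_jQ_j\|_F^2\le\nu_j^2kr_{j-1}.$$
By Markov's inequality and (5.2), the following two statements hold outside an event whose probability is at most the claimed bound:
$$\|P_{j-1}W_jP_{j-1}\|_F^2\le\theta^2(r_j-k+1)\ \text{ for all active }j, \tag{5.3}$$
$$\sum_{j\text{ active}}\|P_{j-1}W_jQ_j\|_F^2\le\varepsilon\theta^2. \tag{5.4}$$

Assume (5.3), (5.4) and $\mathcal E$. We show by induction over the active steps that
$$\|(P_{j-1}-P_j)U\|_F^2\le\theta^{-2}\|P_{j-1}W_jQ_j\|_F^2. \tag{5.5}$$
The projections are nested, so the left sides of (5.5) for the earlier steps add up to $\|(P_0-P_{j-1})U\|_F^2$. By (5.4) this is at most $\varepsilon$, and so $U^\top P_{j-1}U\succeq(\kappa/2)I$. Thus $S=P_{j-1}UB_jU^\top P_{j-1}$ has the same range as $Q_j$, and its $k$ nonzero eigenvalues have modulus at least $2\theta$.

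Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $P_{j-1}X_jP_{j-1}$. Since $S$ has rank $k$, the Eckart–Young theorem gives
$$(r_j-k+1)\sigma_{r_j+1}^2\le\sum_{i>k}\sigma_i^2\le\|P_{j-1}W_jP_{j-1}\|_F^2 .$$
By (5.3), every discarded eigenvalue therefore has modulus at most $\theta$.

Take a discarded eigenvector $x$ with eigenvalue $\alpha$, and an eigenvector $y$ of $S$ with nonzero eigenvalue $\alpha'$. Then $(\alpha-\alpha')x^\top y=x^\top W_jy$ and $|\alpha-\alpha'|\ge\theta$. Squaring and summing over orthonormal families of such vectors gives
$$\|(P_{j-1}-P_j)Q_j\|_F^2\le\theta^{-2}\|P_{j-1}W_jQ_j\|_F^2 .$$
This implies (5.5), because $(P_{j-1}-P_j)U=(P_{j-1}-P_j)Q_jP_{j-1}U$ and $\|P_{j-1}U\|\le1$. Summing (5.5) completes the proof. ∎

### 5.2 Proof of Theorem 3.1

Write $Y^t=Z\widehat\pi^tZ^\top+W^t$. By Assumption 1, the conditional covariance of $(Y^t_{ij})_{i<j}$ is a diagonal matrix with entries at most $p$, plus a matrix supported on the block-constant vectors. The conditional mean is also block-constant.

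The vector $(W^t_{ij})_{i<j}$ is the projection of $(Y^t_{ij})_{i<j}$ orthogonal to the block-constant vectors. It therefore has conditional mean zero and conditional covariance at most $pI$. The diagonal part of $W^t$ has squared operator norm at most $\sum_q\widehat\pi^t_{qq}$, whose conditional mean is at most $Kp$. Since $\sum_{i<j}(x_iy_j+x_jy_i)^2\le2$ for unit vectors, (5.1) holds with $\nu_t^2=(4+2K)p$.

Put $N=Z^\top Z$, $U=ZN^{-1/2}$ and $B_t=N^{1/2}\widehat\pi^tN^{1/2}$. Let $\mathcal A=\{\min_{t\le J}\sigma_{\min}(\widehat\pi^t)\ge\mu/2\}$. Apply Lemma 1 with $\kappa=1$ and $\lambda=\gamma n\mu/2$. Since $K\le1/\gamma$ and $b\le2n^{1/(2^T-1)}$, for $\varepsilon'\le1/2$ we obtain
$$P\{\mathcal A,\ \|(I-\widehat P)U\|_F^2>\varepsilon'\}\le\frac Cs\Big(n^{1/(2^T-1)}+\frac1{\varepsilon'}\Big). \tag{5.6}$$
Each block contains at least $(\gamma n)^2/4$ pairs, so
$$E\|\widehat\pi^t-\pi^t\|_F^2\le Cp(\rho+n^{-2}). \tag{5.7}$$
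Under Assumption 3 this gives $P(\mathcal A^c)\le CJ(\rho n+1/n)/s$. The term $J/n\le1$ is absorbed into the first term of (3.1).

It remains to pass to labels. Let $P=UU^\top$, and suppose $\|(I-\widehat P)U\|_F^2\le\varepsilon'$, so that $\|\widehat P-P\|_F^2\le2\varepsilon'$. Let $\bar P$ be the matrix of fitted cluster centers. Since $P$ has $K$ distinct rows, $\|\bar P-\widehat P\|_F\le4\|P-\widehat P\|_F$. Hence $\|\bar P-P\|_F^2\le50\varepsilon'$.

Call node $i$ good if the $i$th rows of $\bar P$ and $P$ are at distance less than $n^{-1/2}$. At most $50\varepsilon'n$ nodes are not good. Rows of $P$ from different communities are at distance at least $2n^{-1/2}$, so good nodes from different communities lie in different clusters.

Take $\varepsilon'=\gamma\varepsilon/100$. Every community then contains a good node. As there are at most $K$ clusters, all good nodes are correctly clustered, and $\operatorname{err}(\widehat z,z)\le\varepsilon$. This last argument is standard; see Lei and Rinaldo (2015). ∎

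### 5.3 Proofs of Theorem 3.2 and Corollary 3.1

**Lemma 2.** Let $D\ge1$ be an integer and let $M$ be a multiple of $8D$. There is a random graph $H$ on $M$ vertices whose edge indicators are pairwise independent with mean $\alpha=D/(M-1)$, together with a random partition into groups of size $4D$ such that no edge joins different groups.

*Proof.* Fix a partition into groups of size $4D$, and consider four graphs.

- $H_0$ is empty.
- $H_1$ has two disjoint copies of the complete bipartite graph $K_{D,D}$ in each group.
- $H_2$ has one copy of $K_{2D,2D}$ in each group.
- $H_3$ has one copy of $K_{2D,2D}$ in half of the groups, and no other edges.

Put $w=(1-\alpha)/(MD)$. Choose $H_0$ and $H_2$ with probability $w$ each, $H_3$ with probability $(1-\alpha)/D-2w$, and $H_1$ otherwise. Then relabel the vertices uniformly at random.

The degree of a given vertex is $0$ or $2D$ with probability $(1-\alpha)/(2D)$ each, and is $D$ otherwise. So each edge has probability $\alpha$, and the degree has variance $D(1-\alpha)=(M-1)\alpha(1-\alpha)$. By symmetry, adjacent edges are uncorrelated.

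The number of edges has variance $2w(MD/2)^2=\binom M2\alpha(1-\alpha)$. Hence disjoint edges are uncorrelated too. Uncorrelated binary variables are independent. ∎

*Proof of Theorem 3.2.* Add dummy nodes, which never receive edges, to reach a power of two $n'<2n$. Let $d'$ be the least power of two with $d'\ge\max(1,n'p)$, so that $d'\le4d$. Put
$$h_t=(4d')^{2^t-1},\qquad\text{so that } h_0=1\text{ and }h_t=4d'h_{t-1}^2 .$$
If $h_T\ge n$, there is nothing to prove. Otherwise $2h_T$ divides $n'$.

We build nested partitions into cells of sizes $h_t$, starting from singletons. At time $t$, apply Lemma 2 with fresh randomness to the $M=n'/h_{t-1}$ current cells, with $D=d'h_{t-1}$. This is allowed because $8D=2h_t/h_{t-1}$ divides $M$. Call the resulting graph $H^t$. Its groups become the new cells, and its edge probability satisfies $\alpha\ge D/M\ge ph_{t-1}^2$.

For distinct old cells $A,B$, let $P_{AB}$ be the law of the edges between them in the independent SBM. Under $P_{AB}$, some edge is present with probability at most $ph_{t-1}^2\le\alpha$. Hence
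$$Q_{AB}=\alpha^{-1}\{P_{AB}-(1-\alpha)\delta_\emptyset\}$$
is a probability law, where $\delta_\emptyset$ is the point mass on the empty graph.

If $A$ and $B$ are adjacent in $H^t$, draw the edges of $Y^t$ between them from $Q_{AB}$. Otherwise draw none. Inside each old cell, use the independent SBM. All these draws are conditionally independent. Let $\mathcal F_t$ record everything generated up to time $t$.

Condition on $\mathcal F_{t-1}$. The edges between $A$ and $B$ have joint law $\alpha Q_{AB}+(1-\alpha)\delta_\emptyset=P_{AB}$. The edge sets of any two different pairs of cells are independent, by Lemma 2. Edges inside cells are independent of everything else. Thus Assumption 1 holds with $\rho=0$.

Now reveal all the graphs $H^t$ and all the partitions, which are independent of $z$. The likelihood depends on $z$ only through the products $z_iz_j$ within final cells. The posterior is therefore invariant under flipping all signs in any one final cell. So $z_iz_j$ has posterior mean zero when $i$ and $j$ lie in different final cells. Consequently
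$$E(\widetilde z^\top z)^2\le nh_T\le n(16d)^{2^T-1}.\qquad∎$$

*Proof of Corollary 3.1.* Here $s=(1-q/p)^2d$, so (a) follows from Theorem 3.1.

For (b), we have $\operatorname{err}(\widetilde z,z)=(1-|\widetilde z^\top z|/n)/2$. When $16c\le1$, Theorem 3.2 bounds the mean squared overlap by $16c$. A uniform $z$ has both communities of size at least $n/3$ with probability tending to one, and (b) follows for small $c$.

Finally, if $d\ge2C$, then (a) applies at $T=J_n$. Conversely, the guarantee in (a) makes the expected loss at most $3/8$. Theorem 3.2 then forces $(16d)^{2^T-1}\ge(1/16-o(1))n$. ∎

### 5.4 Proof of Theorem 3.3

The first lemma removes small correlations. It uses the sine transform familiar from Krivine (1979).

**Lemma 3.** Let $A$ be a random sign vector with means $|m_e|\le1/2$, and let $\Gamma$ be the off-diagonal part of its covariance. If $\|\Gamma\|\le\eta/8$ with $0<\eta\le1$, then the law of $A$ is within total variation distance $\eta$ of a pairwise independent law with the same means.

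*Proof.* Put $D=\operatorname{diag}(1-|m_e|)$ and $V=-\eta^{-1}(1-\eta)D^{-1}\Gamma D^{-1}$, so that $\|V\|\le1/2$. The operator norm is submultiplicative under entrywise products. The entrywise sine therefore satisfies $\|\sin(\pi V/2)\|\le\sinh(\pi/4)<1$.

Take a centered Gaussian vector with covariance $I+\sin(\pi V/2)$. By the arcsine formula, its sign vector has covariance $I+V$. Independently replace each coordinate $e$ by $\operatorname{sign}(m_e)$ with probability $|m_e|$. The result has mean $m$ and off-diagonal covariance $-\eta^{-1}(1-\eta)\Gamma$. Mixing its law with that of $A$, with weights $\eta$ and $1-\eta$, cancels all correlations. ∎

*Construction.* Put
$$b=n^{1/(2^T-1)},\qquad\omega=b^{-1+\delta/2},\qquad M=\lceil n/\omega\rceil,\qquad\eta_0=\beta^2n\omega=b^{-\delta/2}.$$
Since $b\le n$, we have $\beta\le\eta_0$. Since $\log b\ge(\log n)^\delta$, the quantity $\eta_0$ tends to zero faster than any power of $1/\log n$.

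All the following choices are independent. Draw $\sigma$ uniformly. For each $a$ and each $x\in\mathbb Z_M$, let $\xi_{a,x}\in\mathbb R^{N_a}$ be a uniform sign vector with probability $\omega$, and zero otherwise. For each $t$, draw a uniform shift $g_t\in\mathbb Z_M$ and uniform signs $\epsilon^t_{a,x}$.

On each block $N_a\times N_{a^{(t)}}$ with $a_t=0$, define
$$\Xi^t=\sum_{x\in\mathbb Z_M}\epsilon^t_{a,x}\,\xi_{a,x}\,\xi_{a^{(t)},\,x+g_t}^\top .$$
In the *ideal experiment*, the signs $A^t_{ij}=2Y^t_{ij}-1$ are conditionally independent. Their means are $\beta(1+\sigma_i\sigma_j+\Xi^t_{ij})$, clipped to $[-1,1]$, on these blocks, and zero on all other node pairs.

*Step 1: the ideal experiment hides $\sigma$.* Write $x(a)=x+\sum_ta_tg_t$. Call $x$ a decoy if $\xi_{a,x(a)}\ne0$ for every $a$, and $\epsilon^t_{a,x(a)}=1$ whenever $a_t=0$.

Given the shifts, different values of $x$ involve disjoint sets of variables. The number $L$ of decoys is therefore binomial, with mean
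$$M\omega^{2^T}2^{-T2^{T-1}}\ge n^{\delta/2}\,2^{-T2^{T-1}}\to\infty,$$
because $T2^T=o(\log n)$.

For a decoy $x$, concatenate the vectors $\xi_{a,x(a)}$ into $\sigma^x\in\{\pm1\}^n$. If $a_t=0$, then $x(a^{(t)})=x(a)+g_t$. So the decoy contributes exactly $\sigma^x_i\sigma^x_j$ to $\Xi^t_{ij}$, on every block and at every time.

Condition on the shifts, the signs $\epsilon$, the pattern of zero vectors, and all vectors $\xi$ not belonging to decoys. Then $\sigma$ and the $L$ decoy vectors are independent and uniform, and they enter the likelihood symmetrically.

Let $G$ be the Gram matrix of their restrictions to $N_a$, divided by $n_0$. By symmetry, the mean squared overlap of $\widetilde\sigma$ with $\sigma$ equals its average over all $L+1$ vectors. This average is at most $E\{\|G\|/(L+1)\}$. Since $E(\|G-I\|_F\mid L)\le(L+1)n_0^{-1/2}$, we get
$$E\Big(n_0^{-1}\sum_{i\in N_a}\widetilde\sigma_i\sigma_i\Big)^2\le E\frac1{L+1}+n_0^{-1/2}\to0. \tag{5.8}$$

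*Step 2: exact means.* Given $g_t$, each $\Xi^t_{ij}$ is a sum of independent symmetric variables bounded by one, with total variance $M\omega^2\le2n\omega$. Bernstein's inequality gives
$$P(\beta|\Xi^t_{ij}|>1/2)\le2\exp\{-1/(18\eta_0)\}.$$
Replace the whole of $\Xi^t$ by zero whenever one of its entries exceeds $1/(2\beta)$ in modulus. By a union bound, this changes the experiment by $o(1)$ in total variation. For large $n$, clipping is now unnecessary.

From now on, treat $(\sigma,\xi)$ as a fixed parameter. Given this parameter, the networks are independent. The truncated $\Xi^t$ has a symmetric law, so the edge means are exactly (3.2).

*Step 3: exact pairwise independence.* Put $G_a=\sum_x\xi_{a,x}\xi_{a,x}^\top$. Averaging over $\epsilon^t$ and $g_t$, the second-moment matrix of the untruncated entries of $\Xi^t$ is block diagonal, with blocks $M^{-1}G_a\otimes G_{a^{(t)}}$. Truncation can only decrease this matrix in the semidefinite order.

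With probability $1-o(1)$, every $a$ has at most $3n$ nonzero vectors $\xi_{a,x}$. A matrix of independent uniform signs with both dimensions at most $3n$ has norm $O(\sqrt n)$ with probability at least $1-2e^{-n}$ (Vershynin, 2018, Theorem 4.4.5). Hence $\max_a\|G_a\|\le Cn$ with probability $1-o(1)$.

For such $\xi$, the off-diagonal covariance of $A^t$ equals that of the truncated $\beta\Xi^t$. Its norm is $O(\beta^2n^2/M)=O(\eta_0)$. Apply Lemma 3 separately to each network, at a total cost of $O(T\eta_0)=o(1)$ in total variation. For the exceptional $\xi$, use the fully independent SBM instead.

We now have a prior on laws with independent networks that satisfy Assumption 1 with $\rho=0$. The joint law of $\sigma$ and the data is within $o(1)$ of the ideal experiment, so (5.8) still tends to zero. Assumption 2 holds with probability $1-o(1)$. Some value of $(\sigma,\xi)$ therefore has all the stated properties. ∎

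### 5.5 Proof of Theorem 3.4

Put $u=z/\sqrt n$ and
$$X^t=\frac{2\{Y^t-\bar p(\mathbf 1\mathbf 1^\top-I)\}}{n(p-q)}+\frac In=uu^\top+W^t .$$
The matrix $W^t$ has zero diagonal. Given the past, its entries above the diagonal are centered and uncorrelated, with deterministic variances $v_{ij}$. Since $p(1-p)+q(1-q)\le2\bar p(1-\bar p)$,
$$v_{ij}\le\frac2{ns_0},\qquad\sum_jv_{ij}\le\frac{1+n^{-1/3}}{s_0}. \tag{5.9}$$

Choose $\zeta\in(0,1)$ such that $\Lambda_1=(1-\zeta)\Lambda>1$ and $1/\Lambda_1\le1/\Lambda+\eta/2$. Let $m=\lceil(1-\zeta)T\rceil$. For a fixed integer $\ell$, let $F$ be the average of $X^{t_1}\cdots X^{t_\ell}$ over all ordered tuples of distinct times in $\{1,\ldots,m\}$.

**Lemma 4.** We have $EF=uu^\top$. As $n,m\to\infty$,
$$E\|Fu\|^2\le(1-1/\Lambda_1)^{-1}+o(1),\qquad E\|F\|_F^2\le n\{\Lambda_1^{-\ell}+o(1)\}.$$

*Proof.* Write $F=\sum_{I\subset\{1,\ldots,\ell\}}F_I$, where $F_I$ has noise factors at the positions in $I$ and $uu^\top$ elsewhere. If $|I|=j$, then $F_I$ averages over $(m)_j=m!/(m-j)!$ assignments of distinct times. Conditioning on the past of the latest time shows that $EF_I=0$ for $I\ne\emptyset$.

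In a product of two monomials, each time occurs at most twice. Condition successively, starting from the latest time. The expectation vanishes unless both monomials use the same times, and the same edge at each time. In that case the noise factors contribute the product of their variances.

Each second moment is thus a sum of a bounded number of terms. A term is specified by sets $I,I'$ of a common size $j$, a bijection between them, and a relative orientation for each matched edge. It has weight $1/(m)_j$.

For such a term, glue two paths of length $\ell$ along the matched edges. Identify their initial vertices, and for $\|F\|_F^2$ also identify their terminal vertices. The term is a sum over labelings of the resulting multigraph by nodes. This multigraph is connected and has $2\ell-j$ edges. It has at most $2\ell-j+1$ vertices, with equality only for a tree.

An unmatched edge contributes $1/n$ in modulus, and a matched edge contributes at most $2/(ns_0)$. The end vectors contribute $n^{-h}$, where $h=1$ for $\|Fu\|^2$ and $h=0$ for $\|F\|_F^2$. Also $\{(m)_js_0^j\}^{-1}\le(1+o(1))\Lambda_1^{-j}$. Every term whose multigraph is not a tree is therefore $O(n^{-h})$.

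Suppose the multigraph is a tree. Neither path repeats an edge, so both are simple paths from a common root. Their shared edges form a common initial segment, which leaves one term for each $j$. If the terminal vertices are also identified, then $j=\ell$.

Summing the labels from the leaves to the root and using (5.9) bounds this term by $(1+o(1))n^{1-h}\Lambda_1^{-j}$. Summing over the admissible $j$ proves both bounds. ∎

*Proof of part (a).* Put $\alpha=\Lambda_1^{-\ell/2}$ and $r_0=\lceil\alpha n\rceil$. Let $P_0$ project onto the leading $r_0$ left singular vectors of $F$. By Lemma 4,
$$E\|(I-P_0)F\|^2\le E\|F\|_F^2/r_0\le\alpha+o(1).$$
Thus $E(u^\top P_0Fu)\ge1-\sqrt\alpha-o(1)$. The Cauchy–Schwarz inequality and Lemma 4 give
$$E\|P_0u\|^2\ge(1-\sqrt\alpha)^2(1-1/\Lambda_1)-o(1). \tag{5.10}$$

At least $\zeta T/2$ networks remain. Form $J=J_n$ consecutive groups of sizes $m_j=\lceil\zeta T/(8j^2)\rceil$. Their total size is at most $J+\zeta T/4$, so they fit when $T\ge4J_n/\zeta$.

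Run Algorithm 1 from $P_0$ with $k=1$, taking as inputs the group averages of the $X^t$. Then $b\le2$. The noise matrices are martingale differences, so (5.1) holds with
$$\nu_j^2=\frac4{ns_0m_j}\le\frac{32j^2}{\zeta n}.$$

We may assume $\eta<1$. Apply Lemma 1 with $\lambda=1$, $\kappa=\eta/4$ and $\varepsilon=\kappa/2$. Outside an event of probability at most $C'\alpha/(\zeta\kappa^3)$, with $C'$ absolute, we have $\|P_Ju\|^2\ge\|P_0u\|^2-\kappa$. This inequality is trivial when $\|P_0u\|^2<\kappa$. Write $P_J=\widehat u\widehat u^\top$. For $\ell$ large enough, (5.10) gives $E(\widehat u^\top u)^2\ge1-1/\Lambda-\eta$ for all large $n$.

For the labels, fix $B>0$ and draw independent signs $\widetilde z_i$ with means $B^{-1}\sqrt n\,\widehat u_i\,\mathbb I\{\sqrt n|\widehat u_i|\le B\}$. At most $n/B^2$ coordinates are removed by the indicator, and they contribute at most $1/B$ to $|\widehat u^\top u|$. Hence
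$$E|\widetilde z^\top z|/n\ge(E|\widehat u^\top u|-1/B)/B,$$
which is bounded away from zero for a large constant $B$.

*Proof of part (b).* The hypothesis says that $(a_1-a_2)^2\le2(a_1+a_2)$. Let $G$ be a single SBM with probabilities $a_1/n$ and $a_2/n$. Mossel et al. (2015) prove that $P(z_1=z_2\mid G)\to1/2$ in probability. Every estimator based on $G$ therefore has mean squared overlap tending to zero.

From $G$, simulate $T$ networks as follows. A non-edge of $G$ is absent at all times. An edge of $G$ receives $T$ independent Bernoulli$(1/(nT))$ variables, conditioned not to be all zero.

Consider a node pair with parameter $a\in\{a_1,a_2\}$. The likelihood ratio of the true trajectory to the simulated one is $1+O(n^{-2})$ when the edge never appears. It is $a^{k-1}\{1+O(1/n)\}$ when the edge appears $k\ge1$ times, an event of simulated probability $O(n^{-k}/k!)$.

The chi-square divergence is thus $O(n^{-2})$ per pair, uniformly in $T$. The full likelihood ratio has a bounded second moment, and the Cauchy–Schwarz inequality transfers the conclusion to the true model. ∎

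### 5.6 Proof of Theorem 3.5

The bounds for $\widehat z^1$ and $\widehat z^2$ follow from Theorem 3.1.

Let $Z_1,Z_2$ be the two assignment matrices, and put $M_i=Z_i\pi Z_i^\top$. Let $N=Z_1^\top Z_1$, $U=Z_1N^{-1/2}$ and $P=UU^\top$. The matrix $H=N^{-1}Z_1^\top Z_2$ is row-stochastic, and
$$B=U^\top M_1U=N^{1/2}\pi N^{1/2},\qquad B'=U^\top M_2U=N^{1/2}H\pi H^\top N^{1/2}.$$

Each row of $H$ has squared norm at most its largest entry. Hadamard's inequality gives $\det(B^{-1}B')=(\det H)^2\le1-\Delta$. So $B^{-1}B'$ has an eigenvalue of modulus at most $(1-\Delta)^{1/K}\le1-\Delta/K$. It follows that
$$\|P(M_1-M_2)P\|=\|B-B'\|\ge g:=\gamma n\mu\Delta/K .$$

Since $\|M_1-M_2\|\le np$, we have $\|\widehat P(M_1-M_2)\widehat P\|\ge g/2$ whenever $\|\widehat P-P\|\le g/(4np)$. By (5.6) and (5.7), this condition fails with probability at most $C(n^{1/(2^J-1)}+J\rho n)/s$.

For $t>J$, the projection $\widehat P$ is $\mathcal F_{t-1}$-measurable. Let $M(t)$ be $M_1$ for $t\le\tau^\star$ and $M_2$ afterwards. The noise bound in Section 5.2 and (5.7) give
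$$E\|\widehat P\{Y^t-M(t)\}\widehat P\|_F^2\le Cp(1+\rho n^2).$$
All these norms are below $g/8$, except with probability at most $CT(1/n+\rho n)/s$. When both events hold, the criterion in (2.1) exceeds $g/4$ at $\tau^\star$ and is below $g/4$ at every other time. Hence $\widehat\tau=\tau^\star$. ∎

## References

Alon, N. and Nussboim, A. (2008). k-wise independent random graphs. In *Proceedings of FOCS*. arXiv:0804.1268.

Assadi, S., Sun, X., and Weinstein, O. (2019). Massively parallel algorithms for finding well-connected components in sparse graphs. In *Proceedings of PODC*. arXiv:1805.02974.

Bhattacharyya, S. and Chatterjee, S. (2020). General community detection with optimal recovery conditions for multi-relational sparse networks with dependent layers. arXiv:2004.03480.

Haupt, J., Castro, R., and Nowak, R. (2011). Distilled sensing: Adaptive sampling for sparse detection and estimation. *IEEE Transactions on Information Theory*, 57:6222–6235.

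Hopkins, S. B. and Steurer, D. (2017). Efficient Bayesian estimation from few samples: Community detection and related problems. In *Proceedings of FOCS*.

Huang, Q., Kakade, S. M., Kong, W., and Valiant, G. (2018). Recovering structured probability matrices. In *Proceedings of ITCS*. arXiv:1602.06586.

Krivine, J.-L. (1979). Constantes de Grothendieck et fonctions de type positif sur les sphères. *Advances in Mathematics*, 31:16–30.

Lai, K. A., Rao, A. B., and Vempala, S. (2016). Agnostic estimation of mean and covariance. In *Proceedings of FOCS*.

Lei, J. and Rinaldo, A. (2015). Consistency of spectral clustering in stochastic block models. *The Annals of Statistics*, 43:215–237.

Li, D., Yuan, Y., Zhang, X., and Qu, A. Joint modeling of change-point identification and dependent dynamic community detection. *Statistica Sinica*. doi:10.5705/ss.202021.0182.

Massoulié, L. (2014). Community detection thresholds and the weak Ramanujan property. In *Proceedings of STOC*.

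Minsker, S. (2018). Sub-Gaussian estimators of the mean of a random matrix with heavy-tailed entries. *The Annals of Statistics*, 46:2871–2903.

Mossel, E., Neeman, J., and Sly, A. (2015). Reconstruction and estimation in the planted partition model. *Probability Theory and Related Fields*, 162:431–461.

Mossel, E., Neeman, J., and Sly, A. (2018). A proof of the block model threshold conjecture. *Combinatorica*, 38:665–708.

Shi, D., Zhang, H., Wang, T., and Wang, J. (2026). A multilayer probit network model for community detection with dependent edges and layers. arXiv:2601.09161.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Yuan, Y. and Qu, A. (2021). Community detection with dependent connectivity. *The Annals of Statistics*, 49:2378–2428.
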